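# Whether a Recession Cone Forces a Vector Equilibrium Is Undecidable in Dimension Eight and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector equilibrium problem on a closed convex set in $\mathbb R^n$, under the pseudomonotonicity, convexity (or semi-strict quasiconvexity) and continuity hypotheses of Flores-Bazán and Flores-Bazán (2003). These authors attach to the problem a recession cone $R_1$ and show that a solution exists if $R_1=\{0\}$. We ask which other cones force solvability. For each fixed $n\ge 8$, it is proved that no algorithm can recognize, or even list, these cones, already among cones over contractible rational polyhedra. The same holds, on one fixed convex polyhedral set, for vector variational inequalities with $n+1$ smooth monotone rows and for the minimization of $n+1$ smooth semi-strictly quasiconvex functions. The proof combines a new existence theorem with a construction of convex problems having a prescribed weakly efficient set. It also shows that, for each $d\ge7$, it is undecidable whether a rational polyhedron is the weakly efficient set of $d+2$ smooth convex functions on $[-1,1]^d$.

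**Key words:** Vector equilibrium problem, Vector variational inequality, Weakly efficient solution, Recession cone, Word problem, Undecidability

## 1. Introduction

Let $K\subset\mathbb R^n$ be closed and convex, let $F:K\times K\to\mathbb R^m$, and let $P(x)\subset\mathbb R^m$, $x\in K$, be ordering cones. We denote by $E_W$ the solution set of the problem

$$\text{find } \bar x\in K \text{ such that } F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K. \tag{1.1}$$

Flores-Bazán and Flores-Bazán (2003), cited below as [FF], treat unbounded $K$ by means of the cone

$$R_1=\{v\in K^\infty:\ F(y,y+\lambda v)\notin\operatorname{int}P(y)\ \ \forall\,y\in K,\ \forall\,\lambda>0\}, \tag{1.2}$$

where $K^\infty$ is the recession cone of $K$. Two of their results deduce solvability from the shape of this cone. The condition $R_1=\{0\}$ suffices in general (Theorems 3.13 and 4.10). The condition $R_1\subset-R_1$ suffices for variational inequalities under a stronger pseudomonotonicity assumption (Theorem 5.4).

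Scalar results of this type appear in Crouzeix (1997) and Flores-Bazán (2000). The vector theory was extended to set-valued problems in Ansari and Flores-Bazán (2006) and Zhong et al. (2011). Non-empty compact solution sets of vector variational inequalities were characterized by scalarization in Huang et al. (2014) and Fan et al. (2015). Finer asymptotic estimates for vector minimization are given in Flores-Bazán and Lara (2012). For connectedness of solution sets, see Warburton (1983) and Hieu (2018, 2026).

Our aim is to find out how far solvability criteria based on $R_1$ can be taken. Say that a cone $R$ *forces solvability* in a class of problems if every problem of the class with $R_1=R$ has a solution. The best possible criterion would describe these cones. We show that, for $n\ge8$ and the class of problems treated in [FF], there is no effective description. To each word $w$ in a fixed finitely presented group we assign, by an algorithm, a cone over a contractible rational polyhedron, and this cone forces solvability exactly when $w\ne1$. Hence every algorithmically verifiable sufficient condition on $R_1$ misses some cones that force solvability. We know of no earlier lower bound of this kind for (1.1).

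The closest precedent is due to Franek and Krčál (2015), who proved that robust solvability of piecewise linear equations is undecidable by encoding a topological extension problem. We follow that general strategy, using a construction of Mihailova (1958) for the group theory. Here, however, the polyhedra are all contractible, and the extension problem has to be encoded in the position of the straight half-lines avoiding them. It must also be realized by monotone data with a fixed number of criteria.

Section 2 recalls the hypotheses. Section 3 contains an existence theorem for non-trivial cones. Section 4 constructs the polyhedra and the convex functions. The undecidability results are proved in Section 5.

## 2. Hypotheses and Preliminary Facts

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $I=[-1,1]$. The open $\rho$-neighborhood of a set $Y$ in the maximum norm is $Y^\rho$. A function is *smooth* on a set if it is $C^\infty$ near that set. A *rational polyhedron* is a finite union of polytopes with rational vertices, given by lists of these vertices. For a non-empty compact $B\subset\mathbb R^d$, the cone over $B$ is

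$$\widehat B=\{(tu,t):u\in B,\ t\ge0\}\subset\mathbb R^{d+1}.$$

The hypotheses below are those of [FF], where the definitions of cone convexity, cone semicontinuity and semi-strict quasiconvexity may be found.

HYPOTHESIS (H0). Each $P(x)\ne\mathbb R^m$ is a closed convex cone with non-empty interior.

HYPOTHESIS (H1). For all $x,y\in K$:

- $(f_0)$ $F(x,x)\in P(x)\cap(-P(x))$;
- $(f_1)$ $F(x,y)\notin-\operatorname{int}P(x)$ implies $F(y,x)\notin\operatorname{int}P(y)$;
- $(f_2)$ $F(x,\cdot)$ is $P(x)$-convex and $P(x)$-lower semicontinuous;
- $(f_3)$ $\{\xi\in[x,y]:F(\xi,y)\notin-\operatorname{int}P(\xi)\}$ is closed.

HYPOTHESIS (H2). $P(x)=\mathbb R^m_+$ and $F(x,x)=0$ for all $x$; $(f_1)$ and $(f_3)$ hold; and the components of $F(x,\cdot)$ are lower semicontinuous and semi-strictly quasiconvex (hence quasiconvex).

We call (1.1) *admissible* if $K$ is non-empty, closed and convex, and either (H0)–(H1) or (H2) hold. Put

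$$L(x)=\{y\in K:F(x,y)\in-\operatorname{int}P(x)\},\qquad U(x)=\{y\in K:F(x,y)\in\operatorname{int}P(x)\}.$$

LEMMA 2.1. *For an admissible problem and $x,y,z\in K$:*

(a) *$L(x)$ is convex and $x\notin L(x)$;*

(b) *$U(y)$ is open in $K$, and $x\in U(y)$ implies $y\in L(x)$;*

(c) *$K\setminus E_W=\bigcup_{y\in K}U(y)$;*

(d) *if $x\in\,]y,z[$, then $y\in L(x)$ implies $z\in U(x)$, and $x\in U(y)$ implies $z\in U(y)$;*

(e) *if $y\in L(x)$, then $x-y\notin R_1$ and the half-line $x+\mathbb R_+(x-y)$ misses $E_W$.*

*Proof.* Part (a) is immediate. Part (b) follows from $(f_1)$ and Lemmas 2.3 and 4.7 of [FF]. Part (c) follows from (b) and Remarks 3.3 and 4.9 of [FF], which state that a point of $K$ lying in no $U(y)$ is a solution.

For (d), write $x=\theta z+(1-\theta)y$ with $0<\theta<1$. Under (H1),

$$\theta F(x,z)\in-(1-\theta)F(x,y)+P(x),\qquad \theta F(y,z)\in F(y,x)+P(y),$$

which gives both implications. Under (H2), let $f$ be a component of $F$. If $f(x,y)<0$ and $f(x,z)\le0$, then quasiconvexity (when $f(x,z)<0$) or semi-strict quasiconvexity (when $f(x,z)=0$) gives the contradiction $f(x,x)<0$. The second implication follows from $f(y,x)\le\max\{0,f(y,z)\}$.

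Finally, let $y\in L(x)$, so that $x\notin E_W$. By (d), every point $x+t(x-y)\in K$ with $t>0$ lies in $U(x)$. This gives (e), by (1.2) and (c). □

REMARK 2.2. We shall use the selection argument of Browder (1968). Let $X\subset K$ be covered by relatively open sets $V_j\subset U(y_j)$, and let $(\theta_j)$ be a locally finite partition of unity subordinate to this cover. Then $\sigma=\sum_j\theta_jy_j$ is continuous on $X$, and $\sigma(x)\in L(x)$ by Lemma 2.1(a),(b).

Let $\varphi_1,\dots,\varphi_m$ be smooth convex functions on a polytope $D$. A point $u\in D$ is *weakly efficient* if the first of the following equivalent conditions fails:

$$\exists\,u'\in D\ \ \forall\,i:\quad \varphi_i(u')<\varphi_i(u); \tag{2.1}$$

$$\exists\,u'\in D\ \ \forall\,i:\quad \langle\nabla\varphi_i(u),u'-u\rangle<0; \tag{2.2}$$

$$\exists\,u'\in D\ \ \forall\,i:\quad \langle\nabla\varphi_i(u'),u-u'\rangle>0. \tag{2.3}$$

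The gradient inequality gives (2.3) ⇒ (2.1) ⇒ (2.2), and moving $u'$ towards $u$ gives (2.2) ⇒ (2.3). A minimizer of a convex combination of the $\varphi_i$ is weakly efficient.

## 3. An Existence Result

DEFINITION 3.1. A non-empty compact set $B\subset\mathbb R^d$ has the *escape property* if, for every compact $Q\subset\operatorname{int}(\operatorname{co}B)\setminus B$ and every $\eta>0$, there are continuous maps $p:Q\to\mathbb R^d$ and $\xi:Q\to\mathbb R^d\setminus\{0\}$ such that

$$|p(u)-u|<\eta,\qquad \big(p(u)+\mathbb R_+\xi(u)\big)\cap B=\emptyset\qquad\forall\,u\in Q.$$

This property is invariant under affine isomorphisms. If the solution set $E_W$ of an admissible problem is non-empty and compact, it has the escape property. Indeed, take $\sigma$ on $K\setminus E_W$ from Remark 2.2, put $p(u)=u$ and $\xi(u)=u-\sigma(u)$, and apply Lemma 2.1(e). The next theorem is a counterpart of this fact at infinity.

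THEOREM 3.2. *Let an admissible problem in $\mathbb R^n$ satisfy $R_1=\widehat B$, where $B\subset\mathbb R^{n-1}$ is non-empty and compact. If $B$ does not have the escape property, then $E_W\neq\emptyset$.*

*Proof.* Assume $E_W=\emptyset$, and let $Q\ne\emptyset$ and $\eta$ be as in Definition 3.1. We shall construct $p$ and $\xi$. Choose $c>0$ with $v_n>c|v|$ for all non-zero $v\in R_1$. The closed cone

$$N=\{x:x_n\le c|x|\}\cup\widehat Q$$

meets $R_1$ only at the origin.

*Step 1: $L$ has a continuous selection $\sigma:K\to K$ that is bounded on $K\cap N$.*

Let $v\in N$ with $|v|=1$. If $v\in K^\infty$, there are $y\in K$ and $\lambda>0$ with $y+\lambda v\in U(y)$. Suppose that $x\in K$, that $|x|$ is large, and that $x/|x|$ is close to $v$. Then $y+\lambda(x-y)/|x-y|$ lies in $]y,x[$ and is close to $y+\lambda v$. Hence $x\in U(y)$, by Lemma 2.1(b),(d). If $v\notin K^\infty$, then $K$ contains no such points $x$.

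By compactness of the unit sphere of $N$, finitely many sets $U(y)$ cover $K\cap N$ outside a ball. By Lemma 2.1(c), finitely many more cover the remaining compact part. Apply Remark 2.2 to the cover of $K$ formed by these finitely many sets and all the sets $U(y)\setminus N$. The resulting selection maps $K\cap N$ into a polytope.

*Step 2: $L$ has a continuous selection $\sigma':K\to K$ with $\sigma'(z)_n>z_n$ for all $z\in K$.*

We use the retraction argument of Schaefer (1955). Fix $z\in K$ and $r>0$. By Brouwer's theorem, the map

$$y\mapsto z+\frac{r}{\max\{r,|\sigma(y)-z|\}}\,(\sigma(y)-z)$$

has a fixed point $y^r$ in $\{y\in K:|y-z|\le r\}$. Since $\sigma(y^r)\ne y^r$, we have

$$|\sigma(y^r)-z|>r=|y^r-z|,\qquad y^r\in\,]\sigma(y^r),z[.$$

Lemma 2.1(d) gives $z\in U(y^r)$. For large $r$, Step 1 shows that $y^r\notin N$, and so $y^r_n>c|y^r|>z_n$. Thus the relatively open sets $\{z\in U(y):z_n<y_n\}$, $y\in K$, cover $K$. Remark 2.2 provides $\sigma'$.

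*Step 3: construction of $p$ and $\xi$.*

The convex cone $K^\infty$ contains $\widehat B$, so its interior contains the compact set $Q\times\{1\}$. Hence, for large $t$, the point $x=(tu,t)$ lies in $K\cap N$ for every $u\in Q$. Put

$$a=x-\sigma(x),\qquad b=x-\sigma'(x).$$

Then $b_n<0$, and $a/t\to(u,1)$ uniformly on $Q$ as $t\to\infty$. For a fixed large $t$, the formulas

$$(p(u),1)=\frac a{a_n},\qquad(\xi(u),0)=\frac a{a_n}+\frac b{|b_n|}$$

therefore define continuous maps with $|p(u)-u|<\eta$.

A non-trivial non-negative combination of $a$ and $b$ is a positive multiple of $x-y$ for some $y\in L(x)$. By Lemma 2.1(e) it lies outside $\widehat B$, and in particular it is non-zero. Thus $\xi(u)\ne0$ and $(p(u)+r\xi(u),1)\notin\widehat B$ for all $r\ge0$. Hence $B$ has the escape property, a contradiction. □

EXAMPLE 3.3. Let $B\subset\mathbb R^2$ be the polygonal arc with successive vertices $(1,1)$, $(-1,1)$, $(-1,-1)$, $(2,-1)$, $(2,3)$. Every half-line starting near the origin meets $B$. Thus $\widehat B$ forces solvability for admissible problems, although it is neither trivial nor symmetric.

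## 4. Constructions in the Classical Case

Throughout this section, $k\ge1$, $Z\subset I^2\times I^k$ is a non-empty rational polyhedron, and $\delta\in\,]0,1]$ is rational. Set

$$\varepsilon=\delta/2,\qquad\Lambda=8/\delta,\qquad H=\Lambda+1,\qquad d=k+4.$$

Points of $\mathbb R^d$ are written $u=(z,h)$, with $z=(\alpha,\beta,s)\in\mathbb R^2\times\mathbb R^k\times\mathbb R$. Define

$$D'=[-2,2]^2\times[-H,H]^k\times[0,\Lambda],\qquad D=D'\times[0,H],$$

$$O'=\{z\in D':|\alpha|=2\text{ or }|\beta|=H\}\cup\{z\in D':s=1,\ (\alpha,\beta)\notin Z^\delta\},$$

$$O=O'\cup\{z\in D':s=0\}.$$

Let $\mathcal C$ consist of the affine functions

$$2(s+h)\pm\alpha_i-1-\varepsilon\quad(i=1,2),\qquad 2(s+h)\pm\beta_j-\varepsilon\quad(j=1,\dots,k).$$

Finally, put

$$A=\{u\in D:s\le h,\ c(u)\le0\ \ \forall\,c\in\mathcal C\},$$

$$B=B(Z,\delta)=(D'\times\{0\})\cup(O\times[0,H])\cup A. \tag{4.1}$$

Think of $h$ as height and $s$ as depth. Then $B$ is a box, open at the top and the front, with a screen at depth $1$ whose aperture is $Z^\delta$. The set $A$ is a small awning on the back wall. Most points of $D\setminus B$ can escape vertically. Those deep under the awning must escape through the aperture.

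The set $B$ is a rational polyhedron, computable from $Z$ and $\delta$, and $\operatorname{co}B=D$. It is also contractible. Indeed, $A$ meets the other two parts of (4.1) only in $\{s=0\}$. We can therefore decrease $s$ to $0$ on $A$, and then decrease $h$ to $0$ everywhere, arriving at the convex set $D'\times\{0\}$.

LEMMA 4.1. *If $B(Z,\delta)$ has the escape property, then $Z^{2\delta}$ contains the graph of a continuous map $I^2\to\mathbb R^k$.*

*Proof.* Put $\eta=\varepsilon/(40H)$. Apply Definition 3.1, with tolerance $\eta/2$, to the points $(\alpha,0,2\eta,\eta)$, $\alpha\in I^2$. We obtain half-lines $p+r\xi$, $r\ge0$, which miss $B$ and depend continuously on $\alpha$. Normalize $|\xi|=1$. We have

$$p\in\operatorname{int}D,\qquad p_s+p_h<4\eta,\qquad p_s-p_h<2\eta.$$

Such a half-line leaves $D$ at a parameter $\bar r\le2H$. It does so through $\{s=\Lambda\}$ or $\{h=H\}$, because the other facets of $D$ lie in $B$. In particular, $\bar r>1$.

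Let $r_0=\varepsilon/10$. For every $c\in\mathcal C$,

$$c(p+r_0\xi)\le 9\eta+5r_0-\varepsilon<0.$$

Since $p+r_0\xi\in D\setminus A$, we have $h-s<0$ at this point. At $r=0$ we have $h-s>-2\eta$. So the slope of $h-s$ along the half-line is less than $2\eta/r_0=1/(2H)$. At the exit point, therefore, $h<s+1\le H$. Hence the half-line leaves through $\{s=\Lambda\}$, and $\xi_s>0$.

It crosses $\{s=1\}$ at the parameter $(1-p_s)/\xi_s\le\bar r/\Lambda$. The crossing point $(\alpha^*,\beta^*,1,h^*)$ lies in $D\setminus B$ and depends continuously on $\alpha$. It satisfies

$$(\alpha^*,\beta^*)\in Z^\delta,\qquad|\alpha^*-\alpha|\le4/\Lambda+\eta/2<\delta.$$

The map $\alpha\mapsto\beta^*$ is as required. □

The next theorem is a converse, up to the tolerance $2\delta$. The number of functions does not depend on $Z$, $\delta$ or the map $g$.

THEOREM 4.2. *If $Z$ contains the graph of a continuous map $g:I^2\to I^k$, then $B(Z,\delta)$ is the weakly efficient set of $d+2$ smooth convex functions on $D$.*

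*Proof.* *Step 1: adapted coordinates.* Let $\operatorname{pr}:\mathbb R^2\to I^2$ be the coordinatewise projection. By mollification, choose a smooth $\gamma:\mathbb R^2\to I^k$ with $|\gamma-g\circ\operatorname{pr}|<\varepsilon$. Put

$$q=\beta-s\gamma(\alpha).$$

Then $(\alpha,q,s)$ is a smooth coordinate system, and $|q|\le2H$ on $D'$. Consider the compact sets

$$X=\{(\alpha,q):|\alpha|\le1+\varepsilon,\ |q|\le\varepsilon\},\qquad X'=\{(\alpha,q(z)):z\in O'\}.$$

They are disjoint. Indeed, if $z\in D'$ and $(\alpha,q)\in X$, then $|\alpha|<2$ and $|\beta|\le\Lambda+\varepsilon<H$. If moreover $s=1$, then $(\alpha,\beta)$ is at distance less than $2\varepsilon=\delta$ from $(\operatorname{pr}\alpha,g(\operatorname{pr}\alpha))\in Z$. So $z\notin O'$.

Choose a smooth function $\omega(\alpha,q)$ equal to $0$ on $X$ and to $3\Lambda$ on a neighborhood of $X'$.

*Step 2: the functions.* Let $(a_j,b_j)\in\mathbb R^2\times\mathbb R^k$, $j=1,\dots,k+3$, be the vertices of a simplex containing $I^{k+2}$. For constants $M,M'>0$, define functions of $z$ by

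$$\psi=s^2+s+M\|q\|^2+M'\|\alpha\|^2,\qquad \psi_0=\psi-s\,\omega(\alpha,q),$$

$$\psi_j=\psi+16M'\langle a_j,\alpha\rangle+16MH\langle b_j,q\rangle\quad(1\le j\le k+3).$$

We use twice the following consequence of the Schur complement formula. If one diagonal block is positive definite throughout a compact family of symmetric matrices, then adding a large multiple of the identity to the complementary block makes the whole family positive definite.

In the coordinates $(\alpha,q,s)$ we have $\partial_s^2\psi_j=2$ for $0\le j\le k+3$. So we can choose $M$, independently of $M'$, such that the Hessians in $(q,s)$ are positive definite on $D'$. For fixed $\alpha$, the map $(\beta,s)\mapsto(q,s)$ is a linear isomorphism. Hence the Hessians in $(\beta,s)$ are positive definite too. In the original coordinates, $M'$ enters the full Hessians only by adding $2M'\,\mathrm{Id}$ to the $\alpha$-block. We choose $M'$ so that each $\psi_j$ has a positive definite Hessian in $z$ on $D'$.

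Take a smooth $\vartheta(z)\ge0$ whose zero set is the closed set $O$, and put

$$\Theta(z,h)=\frac{\vartheta(z)^2}{H+1-h}.$$

The function $(t,h)\mapsto t^2/(H+1-h)$ is convex for $h<H+1$. So the Hessian of $\Theta$ is the sum of a positive semidefinite matrix and the matrix $2\vartheta\,\nabla^2\vartheta/(H+1-h)$, which involves only the variables $z$. Consequently, for small $\kappa>0$, the functions

$$\varphi_j=\psi_j+\kappa\Theta\qquad(0\le j\le k+3)$$

are convex on $D$. We also take $\kappa$ so small that

$$\kappa\,|\langle\nabla\Theta(u),v\rangle|<1\qquad\forall\,u\in D,\ |v|\le1. \tag{4.2}$$

Let $\chi$ be smooth, with $\chi=0$ on $]-\infty,0]$ and $\chi''>0$ on $]0,\infty[$. The last two convex functions are

$$\varphi_{k+4}=h,\qquad\varphi_{k+5}=\chi(s-h)+\sum_{c\in\mathcal C}\chi(c(u)).$$

This gives $k+6=d+2$ functions in all.

*Step 3: points of $B$ are weakly efficient.* Points of $D'\times\{0\}$ minimize $\varphi_{k+4}$, and points of $A$ minimize $\varphi_{k+5}$. It remains to treat $u=(z,h)$ with $z\in O$. There $\nabla\Theta(u)=0$. Put

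$$\lambda_0=\frac{2s+1}{3\Lambda}\ \text{ if }z\in O',\qquad\lambda_0=0\ \text{ otherwise}.$$

Since $\Lambda\ge8$, we have $\lambda_0\le3/4$. The vector $(\alpha/8,q/(8H))$ has maximum norm at most $1/4$. Hence there are $\lambda_1,\dots,\lambda_{k+3}\ge0$, with sum $1-\lambda_0$, such that

$$\sum_{j\ge1}\lambda_j(a_j,b_j)=-\Big(\frac\alpha8,\frac q{8H}\Big).$$

In the coordinates $(\alpha,q,s,h)$, the derivatives of $\sum_{j=0}^{k+3}\lambda_j\varphi_j$ at $u$ with respect to $\alpha$, $q$ and $h$ vanish. If $z\in O'$, the derivative with respect to $s$ is $2s+1-3\Lambda\lambda_0=0$. Otherwise $s=0$, and the differential is $ds$. In both cases $u$ minimizes this convex function over $D$.

*Step 4: no other point is weakly efficient.* Let $u\in D\setminus B$. Then $h>0$, $s>0$, $|\beta|<H$ and $\vartheta(z)>0$. Therefore $\partial_h\varphi_j(u)>0$ for $j\le k+4$. If also $\partial_h\varphi_{k+5}(u)>0$, a small decrease of $h$ lowers all the functions.

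Suppose instead that $\partial_h\varphi_{k+5}(u)\le0$. Then

$$2\sum_{c\in\mathcal C}\chi'(c(u))\le\chi'(s-h)\le\chi'(s),$$

so $c(u)\le s$ for all $c\in\mathcal C$. This gives $|\alpha|\le1+\varepsilon$ and $|q|\le|\beta|+s\le\varepsilon$. Thus $\omega(\alpha,q)=0$.

Consider the direction $v=(0,\gamma(\alpha),1,0)$ in the original coordinates. Along $v$, both $\alpha$ and $q$ are constant. So each $\psi_j$ has derivative $2s+1$, and (4.2) yields

$$\langle\nabla\varphi_j(u),v\rangle>0\qquad(j\le k+3).$$

The function $s-h$ and all $c\in\mathcal C$ have derivative at least $1$ along $v$. One of them is positive at $u$, since $u\notin A$. Hence $\langle\nabla\varphi_{k+5}(u),v\rangle>0$ as well.

It follows that, for small $\mu>0$, all $k+6$ functions have positive derivative along $v'=v+(0,0,0,\mu)$. For small $r>0$, the point $u-rv'$ lies in $D$ and lowers all of them. □

## 5. Undecidability for Variational Inequalities and Minimization Problems

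With $P(x)=\mathbb R^m_+$, the vector variational inequality and the vector minimization problem correspond respectively to

$$F(x,y)=\big(\langle T_i(x),y-x\rangle\big)_{i=1}^m,\qquad F(x,y)=\big(G_i(y)-G_i(x)\big)_{i=1}^m. \tag{5.1}$$

The first satisfies both (H1) and (H2) if the rows $T_i$ are continuous and monotone. The second satisfies (H2) if the $G_i$ are continuous and semi-strictly quasiconvex.

We first move a weakly efficient set to infinity, using the substitution of Charnes and Cooper (1962). For affine functions, this is the known link between linear fractional problems and monotone variational inequalities (Yen and Phuong, 2000).

PROPOSITION 5.1. *Let $D\subset\mathbb R^{n-1}$ be a polytope. Let $\varphi_1,\dots,\varphi_m$ be smooth and convex on $D\times[0,1]$, with weakly efficient set $S$, and suppose $B=\{u:(u,0)\in S\}$ is non-empty. On $K=\{(tu,t):u\in D,\ t\ge1\}$, define*

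$$\pi(tu,t)=(u,1/t),\qquad G_i=\varphi_i\circ\pi,\qquad T_i(x)=x_n^2\,\nabla G_i(x).$$

*Then each $T_i$ is monotone and each $G_i$ is semi-strictly quasiconvex. Both problems (5.1) have $E_W=\pi^{-1}(S)$ and $R_1=\widehat B$.*

*Proof.* The map $\pi$ sends open segments onto open segments, so $G_i$ is semi-strictly quasiconvex. For $x,y\in K$ and $u\in D$, the chain rule gives

$$\langle T_i(x),y-x\rangle=x_ny_n\,\langle\nabla\varphi_i(\pi x),\pi y-\pi x\rangle, \tag{5.2}$$

$$\langle T_i(x),(u,1)\rangle=x_n\,\langle\nabla\varphi_i(\pi x),(u,0)-\pi x\rangle. \tag{5.3}$$

By (5.2), monotonicity of $\nabla\varphi_i$ implies that of $T_i$.

The set $\pi(K)=D\times\,]0,1]$ is dense in $D\times[0,1]$. So, when (2.1)–(2.3) are applied on $D\times[0,1]$, the point $u'$ may be taken in $\pi(K)$. The formula for $E_W$ now follows from (2.1) for minimization, and from (2.2) and (5.2) for the variational inequality.

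We have $K^\infty=\widehat D$. For the variational inequality, a vector $v\in K^\infty$ lies outside $R_1$ exactly when

$$\exists\,x\in K\ \ \forall\,i:\quad\langle T_i(x),v\rangle>0. \tag{5.4}$$

For $v=(u,1)$, this is equivalent to $(u,0)\notin S$, by (5.3) and (2.3). Hence $R_1=\widehat B$.

The minimization problem has the same cone. Condition (5.4) gives $G_i(x+\lambda v)>G_i(x)$ for all $i$ and small $\lambda>0$. Conversely, suppose $G_i(y+\lambda v)>G_i(y)$ for all $i$. The mean value theorem and monotonicity of $T_i$ then give (5.4) at $x=y+\lambda v$. □

By Novikov (1955) and Boone (1959), there is a finitely presented group

$$\Gamma=\langle g_1,\dots,g_l\mid r_1,\dots,r_p\rangle$$

for which no algorithm decides whether a word equals $1$. We fix such a group. The words equal to $1$ can be listed, so the words different from $1$ are not recursively enumerable.

Let $\Phi$ be the free group on $g_1,\dots,g_l$. We use the following fact from Mihailova (1958): the pairs $(g_i,g_i)$ and $(r_j,1)$ generate the subgroup

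$$\Delta=\{(a,b)\in\Phi\times\Phi:a=b\text{ in }\Gamma\}.$$

LEMMA 5.2. *Fix $k\ge3$. From a word $w$ one can compute a non-empty rational polyhedron $Z_w\subset I^2\times I^k$ and a rational $\delta_w\in\,]0,1]$ such that:*

(a) *if $w=1$ in $\Gamma$, then $Z_w$ contains the graph of a continuous map $I^2\to I^k$;*

(b) *if $Z_w^{2\delta_w}$ contains the graph of a continuous map $I^2\to\mathbb R^k$, then $w=1$ in $\Gamma$.*

*Proof.* It suffices to treat $k=3$, since zero coordinates can be appended.

We begin with data independent of $w$. Take $2l$ open rational squares with disjoint closures in $\operatorname{int}I^2$. Their products with $I$ are tunnels through $I^3$. Let $Y_1$ be $I^3$ minus the first $l$ tunnels, and $Y_2$ be $I^3$ minus the others. All loops will be based at a rational point $y_0\in\operatorname{int}(Y_1\cap Y_2)$.

Standard loops around the tunnels freely generate $\pi_1(Y_1\cap Y_2)$, and filling a tunnel kills its generator. Thus the map

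$$\pi_1(Y_1\cap Y_2)\to\pi_1(Y_1)\times\pi_1(Y_2)=\Phi\times\Phi$$

is onto. Represent the generators of $\Delta$ by rational polygonal loops in $\operatorname{int}(Y_1\cap Y_2)$. By general position in $\mathbb R^3$, we may take them simple and disjoint apart from $y_0$. Their union $Y_0$ is a wedge of circles, and the image of $\pi_1(Y_0)$ in $\Phi\times\Phi$ is exactly $\Delta$.

Polyhedra are neighborhood retracts. For $i=1,2$, choose an open set $N_i\supset Y_i$ that retracts onto $Y_i$. Then fix a rational $\rho\in\,]0,1/4[$ so small that $Y_i^\rho\subset N_i$ and there is a retraction $\zeta:Y_0^\rho\to Y_0$ with

$$[y,\zeta(y)]\subset N_1\cap N_2\qquad\forall\,y\in Y_0^\rho.$$

Given $w$, concatenate fixed polygonal generators of $\pi_1(Y_1)$. This gives a rational piecewise linear map $\mu:I\to Y_1$ that represents $w$ and equals $y_0$ outside $]-\frac12,\frac12[$. Let $\ell$ be its Lipschitz constant, and set $\delta_w=\rho/(2+2\ell)$. Let $Z_w$ consist of those $(\alpha,\beta)\in I^2\times I^3$ that satisfy one of the following:

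- $\beta=y_0$, and $|\alpha_1|\ge\frac12$ or $\alpha_2\ge\frac34$;
- $\beta=\mu(\alpha_1)$ and $\alpha_2\le-\frac34$;
- $|\alpha_1|\le\frac12$, and $(\alpha_2,\beta)$ lies in $[-\frac34,-\frac14]\times Y_1$, in $[-\frac14,\frac14]\times Y_0$, or in $[\frac14,\frac34]\times Y_2$.

(a) If $w=1$ in $\Gamma$, then $(w,1)\in\Delta$. So some loop $\nu$ in $Y_0$ is homotopic to $\mu$ in $Y_1$ and to the constant loop in $Y_2$. On the three central rectangles use, in order, a based homotopy from $\mu$ to $\nu$, the loop $\nu$ itself, and a based homotopy from $\nu$ to the constant loop. With the values prescribed elsewhere, this defines the required map.

(b) Let $g$ be such a map. Since $2\delta_w(1+\ell)=\rho<1/4$, we have:

- $g(\alpha)\in Y_1^\rho$ if $\alpha_2\le0$, $g(\alpha)\in Y_2^\rho$ if $\alpha_2\ge0$, and $g(\alpha)\in Y_0^\rho$ if $\alpha_2=0$;
- $|g(\alpha)-y_0|<\rho$ if $|\alpha_1|=1$ or $\alpha_2=1$;
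- $|g(\alpha_1,-1)-\mu(\alpha_1)|<\rho$ for all $\alpha_1\in I$.

Join both ends of the path $g(\cdot,t)$ to $y_0$ by segments. We obtain a continuous family of loops $\nu_t$, $t\in I$. In $N_1$ we have $\nu_0\simeq\nu_{-1}\simeq\mu$. In $N_2$ we have $\nu_0\simeq\nu_1\simeq1$. The loop $\zeta\circ\nu_0$ lies in $Y_0$ and is homotopic to $\nu_0$ in both $N_1$ and $N_2$. Retracting $N_i$ onto $Y_i$, we see that its class in $\Phi\times\Phi$ is $(w,1)$. Hence $(w,1)\in\Delta$, that is, $w=1$ in $\Gamma$. □

To state the main theorem, let

$$K_n=\{x\in\mathbb R^n:x_n\ge1,\ |x_i|\le x_n\text{ for }i<n\}.$$

Denote by $\mathcal V_n$ the class of vector variational inequalities on $K_n$ with $n+1$ smooth monotone rows. Denote by $\mathcal M_n$ the class of minimization problems on $K_n$ with $n+1$ smooth semi-strictly quasiconvex criteria. In both classes the ordering cone is $\mathbb R^{n+1}_+$.

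THEOREM 5.3. *Fix $n\ge8$. From a word $w$ one can compute a contractible rational polyhedron $B_w\subset I^{n-1}$ such that:*

(a) *each of $\mathcal V_n$ and $\mathcal M_n$ contains a problem with $R_1=\widehat{B_w}$;*

(b) *if $w\ne1$ in $\Gamma$, every admissible problem in $\mathbb R^n$ with $R_1=\widehat{B_w}$ has a solution, whatever $K$, $m$ and $P$ are;*

(c) *if $w=1$ in $\Gamma$, each of $\mathcal V_n$ and $\mathcal M_n$ contains a problem with $R_1=\widehat{B_w}$ and $E_W=\emptyset$.*

*Proof.* Take $k=n-5$, so that $d=n-1$. Let $B_w$ be the image of $B(Z_w,\delta_w)$ under the coordinatewise affine rescaling of the box $D$ onto $I^d$. It is contractible and computable, as noted in Section 4.

(a) Choose a smooth $\vartheta\ge0$ with zero set $B_w$, and points $p_1,\dots,p_{n+1}$ whose convex hull contains $I^d$. For small $\kappa>0$, the functions

$$(u,\tau)\mapsto\|u-p_i\|^2+\tau^2-\kappa\tau\vartheta(u)$$

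are convex on $I^d\times[0,1]$. If $u\notin B_w$, all their derivatives in $\tau$ at $(u,0)$ are negative. If $u\in B_w$, a convex combination of their gradients at $(u,0)$ vanishes. So $(u,0)$ is weakly efficient exactly when $u\in B_w$, and Proposition 5.1 applies.

(b) Suppose such a problem has no solution. By Theorem 3.2, $B_w$ has the escape property, and hence so does $B(Z_w,\delta_w)$. Lemmas 4.1 and 5.2(b) then give $w=1$.

(c) By Lemma 5.2(a) and Theorem 4.2, $B_w$ is the weakly efficient set of $n+1$ smooth convex functions $\varphi_i$ on $I^d$. The functions $\varphi_i(u)+\tau$ have weakly efficient set $B_w\times\{0\}$ in $I^d\times[0,1]$. Proposition 5.1 yields the two problems. □

COROLLARY 5.4. *Fix $n\ge8$, and let $\mathcal A$ be any class of admissible problems in $\mathbb R^n$ that contains $\mathcal V_n$ or $\mathcal M_n$. The rational polyhedra $B\subset\mathbb R^{n-1}$ for which $\widehat B$ forces solvability in $\mathcal A$ do not form a recursively enumerable set. Neither do the contractible ones among them.*

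*Proof.* By Theorem 5.3, $B_w$ belongs to either set exactly when $w\ne1$. An enumeration would therefore list the words different from $1$. □

In particular, consider any algorithm that takes $B$ as input, need not always halt, and accepts only when $\widehat B$ forces solvability in $\mathcal V_n$. There are infinitely many words $w$ for which it does not accept $B_w$, although $\widehat{B_w}$ forces solvability for all admissible problems.

COROLLARY 5.5. *Fix $d\ge7$. For a rational polyhedron $B\subset I^d$, even one known to be contractible, each of the following questions is undecidable:*

(a) *Is $B$ the weakly efficient set of $d+2$ smooth convex functions on $I^d$?*

(b) *Is $B$ the solution set of some admissible problem in $\mathbb R^d$?*

*Proof.* Take $B=B_w$ with $n=d+1$. If $w=1$, then (a) has a positive answer, as in the proof of Theorem 5.3(c). A positive answer to (a) gives one to (b). If (b) has a positive answer, then $B_w$ has the escape property, as observed after Definition 3.1. Lemmas 4.1 and 5.2(b) then give $w=1$. □

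REMARK 5.6.

(i) Under (H0)–(H1), the cone $R_0\subset R_1$ of [FF] gives no further information. It consists of those $v\in K^\infty$ with $z+\lambda v\notin U(y)$ whenever $\lambda>0$ and $F(y,z)\in-P(y)$. For $v\in R_1$ and such $y,z,\lambda$, convexity shows that $(1-\theta)z+\theta(y+\lambda v/\theta)\notin U(y)$ for $0<\theta<1$. Letting $\theta\downarrow0$ gives $v\in R_0$. Hence $R_0=R_1$.

(ii) Nothing similar happens for scalar problems. When $m=1$, the cone $R_1$ is convex, so a polyhedron $B$ with $R_1=\widehat B$ is a polytope. Such a cone never forces solvability, by Proposition 5.1 with $D=B$ and $\varphi_1(u,\tau)=\tau$.

(iii) The lower bound concerns criteria that depend only on the cone, or on the cone together with $K$, $m$ and $P$. It does not apply to conditions that use further information on $F$, such as condition $(*)$ in Theorem 3.10 of [FF]. We do not know whether dimension eight is the least possible.
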